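# Coresets for Gaussian Mixtures of Any Shape with the Optimal Exponent of ε

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-coreset for Gaussian mixtures is a weighted subset of the data that reproduces the negative log-likelihood of every admissible mixture of $k$ Gaussians within a factor of $1\pm\varepsilon$. For $n$ points in $\{-M,\dots,M\}^d$ and fixed $d,k$, Feldman, Kfir and Wu gave a randomized construction of size $(\log M)^{g(d,k)}\log^2 n/\varepsilon^2$ that allows covariance matrices of any shape.

We give a deterministic one-pass construction of size
$$O\Big((\log M)^{dk}\,\big(\varepsilon^{-2}\log\tfrac{\log M}{\varepsilon}\big)^{d/(d+1)}\Big),$$
independent of $n$. We prove that the exponent $2d/(d+1)$ of $1/\varepsilon$ is optimal for every $d\ge1$ and $k\ge2$. The same coreset serves Laplace and Student mixtures. We also settle what happens when eigenvalues below $1/(2\pi)$ are allowed.

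The main tool is an exact expression of the mixture cost as a positive combination of range counts. It lets us replace sensitivity sampling by geometric discrepancy.

## 1 Introduction

We first describe the problem and the earlier work on it, and then list our results and the ideas behind them.

### 1.1 Background

**Gaussian mixture models.** A $k$-GMM $\theta$ in $\mathbb R^d$ consists of a distribution vector $(\omega_1,\dots,\omega_k)$, means $\mu_i$, and positive definite matrices $\Sigma_i$. The cost of a point is its negative log-likelihood
$$L_\theta(x)=-\ln\sum_{i=1}^k\frac{\omega_i\exp\big(-\frac12(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i)\big)}{\sqrt{\det(2\pi\Sigma_i)}}.$$
The input is arbitrary and need not come from any mixture.

**Coresets.** A coreset approximates the total cost for all admissible models at once, so it can replace the data in constrained or regularized fitting. Coresets can also be merged and compressed again, which makes them suitable for streams.

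**Scale and shape.** Very small eigenvalues can make $L_\theta$ negative. One therefore either bounds the eigenvalues from below, or approximates a normalized cost $\phi_\xi$ with an offset $\xi\ge0$; see Section 2. "Any shape" means that the ratios between eigenvalues are unrestricted.

### 1.2 Related Work

**Coresets for mixtures.** Feldman, Faulkner and Krause [6] and Lucic et al. [16] treat mixtures whose eigenvalues are bounded on both sides. Their coresets have size polynomial in $d$ and $k$, and need no grid. Feldman, Kfir and Wu [7] handle any shape on a grid, by a reduction to projective clustering. All these constructions use independent sampling, and their size is at least of order $\varepsilon^{-2}$.

**Projective clustering.** Har-Peled [8] showed that covering by slabs has no small coreset in general. Edwards and Varadarajan [5] obtained polylogarithmic coresets on a grid, and Varadarajan and Xiao [21] converted them to sensitivity bounds. Tukan et al. [20] later stated a bound of $(j\log(dM))^{O(jk)}$ for $k$ flats of dimension $j$. Within the framework of [7], such improvements affect only the exponent $g(d,k)$.

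**Discrepancy.** Matoušek, Welzl and Wernisch [19] obtained the exponent $2d/(d+1)$ for *additive* approximation of range counts. Joshi et al. [12] transferred additive approximations to kernel densities through level sets. Subquadratic bounds in low dimension are also known for single-center clustering [11] and subspace sketches [14].

#### 1.2.1 Comparison to the most related result [7]

The main theorem of [7] fixes $\xi>0$. With probability $1-\delta$, it maintains a coreset of size
$$(\log M)^{g(d,k)}\,\varepsilon^{-2}\log^2n\,\log(1/\delta).$$
This coreset approximates $\phi_\xi$ for all mixtures, and $L$ for those with eigenvalues at least $e^\xi/(2\pi)$. Our Theorem 6.2 lowers the exponent of $1/\varepsilon$ to its optimal value, removes $n$ and $\delta$ from the size, and allows $\xi=0$.

**Remaining gaps.** Our upper and lower bounds differ in their logarithmic factors, and the constants are exponential in $d$ and $k$. Our update time and temporary workspace are polynomial in the number of stored points, with a degree that depends on $d$ and $k$. The update time in [7] is essentially quadratic in that number.

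### 1.3 Our Contribution

(i) A deterministic streaming coreset of the size stated in the abstract; see Theorem 6.2.

(ii) A lower bound of $\Omega(\varepsilon^{-2d/(d+1)})$ for every $k\ge2$. For $d\ge2$ it is multiplied by a power of $\log M/\log\frac{\log M}{\varepsilon}$ that grows linearly with $k$. It also bounds the number of bits in any data structure; see Theorem 7.2.

(iii) The same exponent of $1/\varepsilon$ for arbitrary real inputs, in terms of their total sensitivity; see Theorem 6.3.

(iv) An answer to the question of [7] on $\xi<0$. Small coresets exist for distinct grid points, but not for multisets; see Theorem 8.1.

(v) An answer to the question of [7] on other mixtures. One coreset serves Gaussian, Laplace and Student components simultaneously; see Observation 2.3.

### 1.4 Novel Technique: Reduction to Range Counting

A *range* is the region left uncovered by $k$ ellipsoids. We show that the mixture cost is a positive combination of indicators of ranges.

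A small subset cannot approximate every range count with relative error. We show that it suffices to make the error small relative to a larger range, obtained by shrinking each ellipsoid by a constant factor.

To achieve this we build polylogarithmically many *cells*, with each point in only $O(1)$ of them. Every range is covered by disjoint cells, each of which has at least half of its weight in the larger range. Additive approximation inside each cell then gives relative approximation of the cost. Chen's rings [4] play a similar role for $k$-means.

### 1.5 Road Map

Section 3 passes from costs to ranges, and Section 4 from ranges to cells. Section 5 approximates all cells by one small subset. Section 6 combines these steps into the main theorem. Section 7 proves the lower bound, and Section 8 treats small eigenvalues.

## 2 Problem Statement

**Notation.** We write $[k]=\{1,\dots,k\}$ and $G_M=\{-M,\dots,M\}^d$, where $M\ge2$. The symbol $\log$ denotes the base-2 logarithm. Hidden constants and degrees of polynomials depend only on $d$ and $k$. Running times count operations on real numbers.

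A *weighted set* $(P,w)$ is a finite set $P\subseteq\mathbb R^d$ with positive weights. A multiset is the case of integer weights. For a set $S$ and a function $f$, put
$$w(S)=\sum_{p\in P\cap S}w(p),\qquad w[f]=\sum_{p\in P}w(p)f(p).$$

**Definition 2.1 ($\varepsilon$-coreset).** Let $\mathcal F$ be a family of functions. A function $u:P\to[0,\infty)$ is an *$\varepsilon$-coreset* of $(P,w)$ for $\mathcal F$ if $u(P)=w(P)$ and
$$|u[f]-w[f]|\le\varepsilon\,|w[f]|\quad\text{for every }f\in\mathcal F.$$
Its *size* is the size of its support.

The error in [7] is measured relative to $u[f]$. For $\varepsilon\le1/2$ this changes $\varepsilon$ by at most a factor of 2.

**The normalized cost.** Following [6, 7], let $Z(\theta)=\sum_i\omega_i\det(2\pi\Sigma_i)^{-1/2}$ and $\omega_i'=\omega_i\det(2\pi\Sigma_i)^{-1/2}/Z(\theta)$. Define
$$\phi_{\xi,\theta}(x)=\xi-\ln\sum_i\omega_i'\exp\big(-\tfrac12(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i)\big).$$
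Then
$$L_\theta=\phi_{0,\theta}-\ln Z(\theta).\tag{1}$$

We approximate a larger family of costs.

**Definition 2.2 (mixture cost).** A *quadratic* is a function $q(x)=\|Ax+z\|^2$, for a matrix $A$ and a vector $z$. A *profile* is a continuous non-decreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(at)\le a\psi(t)$ for all $a\ge1$. The family $\mathcal F_k$ consists of all functions
$$f(x)=-\ln\sum_{i=1}^k\omega_ie^{-\psi_i(q_i(x))},$$
where $\omega$ is a distribution vector, the $q_i$ are quadratics, and the $\psi_i$ are profiles.

**Observation 2.3.** The family $\mathcal F_k$ contains:

(i) $\phi_{\xi,\theta}$, for every $k$-GMM $\theta$ and every $\xi\ge0$;

(ii) $L_\theta$ whenever $Z(\theta)\le1$, in particular when all eigenvalues are at least $1/(2\pi)$;

(iii) the negative log-likelihood of any mixture of $k$ densities that are bounded by 1 and proportional to $e^{-q}$, $e^{-\sqrt q}$ (Laplace), or $(1+q)^{-\nu}$ (Student), for quadratics $q$.

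*Proof.* For $c\ge0$ and $\nu>0$, the functions $c+t$, $c+\sqrt t$ and $c+\nu\ln(1+t)$ are profiles. For (ii), use (1). ∎

## 3 From $k$-GMM to Ranges

Throughout, let $\lambda=4\cdot9^d$.

**Definition 3.1 (range).** Quadratics $q_1,\dots,q_k$ and thresholds $s_1,\dots,s_k\in\mathbb R\cup\{\infty\}$ define a *range* $R$ and its *enlargement* $R^+$:
$$R=\{x: q_i(x)>s_i\text{ for all }i\},\qquad R^+=\{x:\lambda q_i(x)>s_i\text{ for all }i\}.$$

The next lemma removes the logarithm and the exponentials from the problem.

**Lemma 3.2 (from costs to ranges).** For every $f\in\mathcal F_k$ there are random ranges $R_1,R_2,\dots$ such that, for all $x$,
$$\sum_{r\ge1}\frac{\Pr[x\in R_r]}r=f(x),\qquad\sum_{r\ge1}\frac{\Pr[x\in R_r^+]}r\le\lambda f(x).$$

*Proof.* Draw indices $I_1,I_2,\dots$ from $\omega$ and standard exponential variables $E_1,E_2,\dots$, all independently. Let
$$R_r=\{x:\psi_{I_j}(q_{I_j}(x))>E_j\text{ for all }j\le r\}.$$
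Fix $i$, and consider the numbers $t\ge0$ that satisfy $\psi_i(t)>E_j$ for all $j\le r$ with $I_j=i$. By continuity and monotonicity, they form a set $\{t\ge0:t>s_i\}$ with $s_i\in\{-1\}\cup[0,\infty]$. So $R_r$ is a range, and $R_r^+$ is given by the same formula with $\lambda q_i$ in place of $q_i$.

Each of the $r$ conditions holds with probability
$$y=\sum_i\omega_i\big(1-e^{-\psi_i(q_i(x))}\big)=1-e^{-f(x)}.$$
Hence the first series equals $\sum_ry^r/r=-\ln(1-y)=f(x)$.

In the same way, the second series equals $-\ln\sum_i\omega_ie^{-\psi_i(\lambda q_i(x))}$. This is at most $\lambda f(x)$, because the profile condition and Jensen's inequality give
$$\sum_i\omega_ie^{-\psi_i(\lambda q_i(x))}\ge\sum_i\omega_i\big(e^{-\psi_i(q_i(x))}\big)^\lambda\ge e^{-\lambda f(x)}.\qquad∎$$

**Corollary 3.3.** Suppose that $u(P)=w(P)$, and that $|u(R)-w(R)|\le(\varepsilon/\lambda)\,w(R^+)$ for every range $R$. Then $u$ is an $\varepsilon$-coreset for $\mathcal F_k$.

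*Proof.* By Lemma 3.2,
$$|u[f]-w[f]|\le\sum_r\frac{\mathbb E|u(R_r)-w(R_r)|}r\le\frac\varepsilon\lambda\sum_r\frac{\mathbb E\,w(R_r^+)}r\le\varepsilon\,w[f].\qquad∎$$

## 4 From Ranges to Cells

Let $\mathcal Q$ be the family of sets $\{x:g(x)\le0\}$, where $g$ is a polynomial of degree at most 2. After lifting $x$ to its vector of monomials, these sets are halfspaces in constant dimension. Thus $\mathcal Q$ has constant VC-dimension, and its $n^{O(1)}$ traces on $n$ points can be listed in polynomial time.

**Theorem 4.1 (nets [10]).** Every weighted set $(S,w)$ has a subset $X(S)$ of size $O(1)$ that meets every $K\in\mathcal Q$ with $w(K\cap S)\ge w(S)/(2k)$.

Exhaustive search finds such a net in polynomial time.

The following algorithm splits points by their distance from an affine hull, an idea due to Edwards and Varadarajan [5]. Their recursion branches over a whole coreset for $k-1$ flats. Ours branches over a net of constant size, which keeps the overlap of the cells constant.

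> **Algorithm 1:** $\mathrm{Cells}(S,V_1,\dots,V_k)$
>
> **Input:** A non-empty set $S\subseteq P$ and lists of points $V_1,\dots,V_k$. In the first call, $S=P$ and all lists are empty.
>
> 1. Output $S$ as a cell.
> 2. For every $x\in X(S)$ and $i\in[k]$:
>    - Let $V_i'$ be $V_i$ followed by $x$.
>    - For every integer $a$, let $S_a=\{p\in S:2^a\le\operatorname{dist}(p,\operatorname{aff}V_i')<2^{a+1}\}$.
>    - For every non-empty $S_a$, call $\mathrm{Cells}(S_a,V_1,\dots,V_i',\dots,V_k)$.

**Lemma 4.2 (few cells).** If $P\subseteq G_M$, then Algorithm 1 outputs $O((\log M)^{dk})$ cells in polynomial time. Every point lies in $O(1)$ of them.

*Proof.* In every call, $S$ is disjoint from each $\operatorname{aff}V_i$. So the lists are affinely independent, and each has at most $d$ points. The depth of the recursion is therefore at most $dk$.

The squared distance from a grid point to $\operatorname{aff}V_i'$ is a ratio of two Gram determinants of integer vectors. By Hadamard's inequality the denominator is at most $(4dM^2)^d$. Hence a non-zero distance lies between $(2\sqrt dM)^{-d}$ and $2\sqrt dM$.

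It follows that each call makes $O(\log M)$ recursive calls. A given point enters at most $k|X(S)|=O(1)$ of them. Both counts now follow from the bound on the depth. In particular, there are $O(|P|)$ calls. ∎

**Lemma 4.3 (points in the hull).** Consider a call of Algorithm 1 and a list $V_i'=(x_0,\dots,x_j)$ formed in it. For every $p\in S\cap\operatorname{aff}V_i'$ and every quadratic $q$,
$$q(p)\le\lambda\max_hq(x_h).$$

*Proof.* Write $p=\sum_h\alpha_hx_h$ with $\sum_h\alpha_h=1$. Fix $h\ge1$ and let $F=\operatorname{aff}(x_0,\dots,x_{h-1})$. When $x_{h-1}$ was appended, the current set was restricted to one band of distances from $F$. The points $x_h,\dots,x_j,p$ all lie in that band. So none of them is more than twice as far from $F$ as $x_h$ is.

Let $\pi(y)$ be $y$ minus its orthogonal projection onto $F$. This map is affine and vanishes on $F$, so
$$\alpha_h\pi(x_h)=\pi(p)-\sum_{l>h}\alpha_l\pi(x_l).$$
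Taking norms gives $|\alpha_h|\le2\big(1+\sum_{l>h}|\alpha_l|\big)$. By downward induction on $h$, we get $1+\sum_{h\ge1}|\alpha_h|\le3^j$. Therefore $|\alpha_0|\le3^j$, and $\sum_h|\alpha_h|\le2\cdot3^d$.

Finally, $\sqrt q$ is the norm of an affine map, so $\sqrt{q(p)}\le\sum_h|\alpha_h|\sqrt{q(x_h)}$. ∎

The next lemma is the reason for building the cells.

**Lemma 4.4 (covering a range).** For every range $R$ there are pairwise disjoint cells $S_1,\dots,S_t$ that cover $P\cap R$ and satisfy $\sum_jw(S_j)\le2w(R^+)$.

*Proof.* Let $K_i=\{x:\lambda q_i(x)\le s_i\}\in\mathcal Q$, so that $R^+$ is the complement of $\bigcup_iK_i$. Say that a call is *consistent* if $V_i\subseteq K_i$ for every $i$. We claim that, for every consistent call, $S\cap R$ is covered by disjoint cells inside $S$, each having at least half of its weight in $R^+$. The first call is consistent, so the claim implies the lemma.

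We use induction from the deepest calls upward.

**Case (i): $w(S\cap R^+)\ge w(S)/2$.** The single cell $S$ suffices.

**Case (ii): $w(S\cap R^+)<w(S)/2$.** Some $K_i$ has weight more than $w(S)/(2k)$ in $S$, so it contains a point $x\in X(S)$. All points of the resulting list $V_i'$ satisfy $q_i\le s_i/\lambda$. By Lemma 4.3, every $p\in S\cap\operatorname{aff}V_i'$ has $q_i(p)\le s_i$, and so is not in $R$.

The remaining points of $S$, if any, are partitioned by the sets $S_a$. Their calls are consistent, and we apply the induction hypothesis to each. ∎

## 5 From Cells to a Small Subset

We now approximate the ranges inside all cells simultaneously. For one unweighted cell this is the theorem of [19]. Our cells overlap and carry arbitrary weights, so we replace the random signs on a matching that are used there by a partial coloring. We need two known results.

**Theorem 5.1 (low crossing number; [3], [17, Section 5.4]).** Any $m$ points in $\mathbb R^d$ can be ordered, deterministically and in polynomial time, so that every $K\in\mathcal Q$ separates only $O(m^{1-1/d})$ pairs of consecutive points.

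For $d\ge2$, the cited theorem applies to families in which any $r$ sets cut space into $O(r^d)$ classes. The family $\mathcal Q$ has this property by the bound on sign patterns of polynomials [18, Section 6.2]. For $d=1$, sort the points.

**Theorem 5.2 (partial coloring; [13, Theorem 1], after [15]).** Let $n\ge16$, let $a_1,\dots,a_r\in\mathbb R^n$, and let $c_1,\dots,c_r\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/64$. A deterministic polynomial-time algorithm finds $\chi\in[-1,1]^n$ with at least $n/2$ coordinates in $\{-1,1\}$ and
$$|\langle a_j,\chi\rangle|\le C_0\,c_j\|a_j\|\quad\text{for all }j,$$
where $C_0$ is an absolute constant.

This is the one-sided statement of [13] applied to the vectors $\pm a_j$.

In the rest of this section, $\mathcal S$ is a family of $T\ge1$ subsets of $P$, and every point lies in at most $\Delta=O(1)$ of them.

**Lemma 5.3 (one reduction step).** Let $n=|P|\ge1000\Delta T$. In polynomial time we can find $w':P\to[0,\infty)$, supported on at most $13n/16$ points, such that for every $S\in\mathcal S$ and every range $R$:

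(i) $w'(S)=w(S)$;

(ii) $|w'(R\cap S)-w(R\cap S)|\le O\big((T/n)^{(d+1)/(2d)}\sqrt{\log n}\big)\,w(S)$.

*Proof.* **Heavy points.** Call $p$ heavy if $w(p)>4w(S)T/n$ for some $S\in\mathcal S$ that contains it. Each $S$ accounts for at most $n/(4T)$ heavy points. So the set $Q$ of the other points has size at least $3n/4$.

**Blocks.** Let $m=\lceil n/T\rceil$. For each $S$, sort $S\cap Q$ by decreasing weight and cut it into blocks of $m$ points, the last possibly smaller. Every point $p$ in the $j$th block satisfies
$$w(p)\le\frac{4w(S)T}{jn}.\tag{2}$$
For $j=1$ this holds because $p$ is not heavy. For $j\ge2$ it holds because at least $(j-1)m\ge jn/(2T)$ points of $S$ have weight at least $w(p)$.

**Groups.** Order each block by Theorem 5.1. Cut it into consecutive groups of $1000\Delta$ points, the last possibly smaller. Since $\sum_S|S|\le\Delta n$, the total number of groups is at most
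$$\sum_S\Big(\frac{|S|}{1000\Delta}+\frac{|S|}m+1\Big)\le\frac{3n}{1000}\le\frac{|Q|}{250}.$$

Let $R$ be the complement of a union of $k$ sets from $\mathcal Q$. Every range has this form. Say that $R$ *splits* a group if it contains some, but not all, of its points. Then $R$ splits $O(m^{1-1/d})$ groups in each block.

Define $a_{S,R}\in\mathbb R^Q$ to be $w(p)$ at each $p\in R$ that lies in a split group of $S$, and zero elsewhere. By (2),
$$\|a_{S,R}\|^2\le\sum_{j\ge1}O(m^{1-1/d})\Big(\frac{4w(S)T}{jn}\Big)^2=O\big((T/n)^{1+1/d}\big)\,w(S)^2.\tag{3}$$

**Coloring.** Apply Theorem 5.2 in $\mathbb R^Q$ to two kinds of vectors:

- the restriction of $w$ to each group, with parameter 0;
- each of the $n^{O(1)}$ distinct vectors $a_{S,R}$, with parameter $C\sqrt{\log n}$.

For a large enough constant $C$, the sum in that theorem is at most $|Q|/250+1\le|Q|/64$. After negating $\chi$ if necessary, at least $|Q|/4\ge3n/16$ of its coordinates equal $-1$. Set $w'=(1+\chi)w$ on $Q$ and $w'=w$ elsewhere. This gives the bound on the support.

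Every group keeps its total weight, which proves (i). For the same reason, only split groups affect the weight of $R\cap S$. So $w'(R\cap S)-w(R\cap S)=\langle a_{S,R},\chi\rangle$, and (3) proves (ii). ∎

**Corollary 5.4.** Let $\eta\in(0,1/2]$. In polynomial time we can find $u:P\to[0,\infty)$, with support of size $O\big(T(\eta^{-2}\log(T/\eta))^{d/(d+1)}\big)$, such that
$$u(S)=w(S),\qquad|u(R\cap S)-w(R\cap S)|\le\eta\,w(S)$$
for every $S\in\mathcal S$ and every range $R$.

*Proof.* Let $n_0=CT(\eta^{-2}\log(T/\eta))^{d/(d+1)}$ with $C\ge1000\Delta$. Apply Lemma 5.3, discarding points of weight zero, as long as more than $n_0$ points remain. The weight of each $S$ never changes.

Read backwards, the sizes at which the lemma is applied are at least $n_0(16/13)^j$, for $j=0,1,\dots$. So the error coefficients sum to
$$O\big((T/n_0)^{(d+1)/(2d)}\sqrt{\log n_0}\big)=O\big(\sqrt{(\log C)/C}\big)\,\eta.$$
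This is at most $\eta$ for a large enough constant $C$. ∎

## 6 Wrapping All Together

For $\varepsilon\in(0,1/2]$, put
$$N(\varepsilon)=(\log M)^{dk}\Big(\frac1{\varepsilon^2}\log\frac{\log M}\varepsilon\Big)^{d/(d+1)}.$$

### 6.1 Off-line construction

**Lemma 6.1.** Every weighted set $(P,w)$ with $P\subseteq G_M$ has an $\varepsilon$-coreset for $\mathcal F_k$ of size $O(N(\varepsilon))$. It can be computed deterministically in time polynomial in $|P|$.

*Proof.* Apply Corollary 5.4 to the cells of Algorithm 1, with $\eta=\varepsilon/(2\lambda)$. Lemma 4.2 gives the size and the running time. Since $P$ is a cell, $u(P)=w(P)$.

For a range $R$, take the cells $S_j$ of Lemma 4.4. They are disjoint and cover $P\cap R$, so
$$|u(R)-w(R)|\le\sum_j|u(R\cap S_j)-w(R\cap S_j)|\le\eta\sum_jw(S_j)\le\frac\varepsilon\lambda\,w(R^+).$$
Corollary 3.3 completes the proof. ∎

### 6.2 Coresets for streaming data

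Lemma 6.1 accepts arbitrary weights, so the merge-and-reduce method [2, 9] applies directly.

**Theorem 6.2 (main result).** Let $\varepsilon\in(0,1/2]$. There is a deterministic algorithm that reads a stream of points from $G_M$ and, after the $n$th point, outputs a weighted subset $u_n$ of the points seen so far. For every $n\ge2$:

(i) *(Correctness)* $u_n$ is an $\varepsilon$-coreset of the first $n$ points for $\mathcal F_k$. In particular, it approximates $\phi_\xi$ for all $k$-GMMs and all $\xi\ge0$, and $L$ for all $k$-GMMs with eigenvalues at least $1/(2\pi)$.

(ii) *(Size)* $u_n$ has size $O(N(\varepsilon))$.

(iii) *(Memory)* At most $b=O(N(\varepsilon)\log^5n)$ weighted points are stored between updates.

(iv) *(Time)* Each update takes $b^{O(1)}$ time, and the overall time is $n\,b^{O(1)}$.

*Proof.* Each new point forms a bucket of level 0. Whenever two buckets have level $j-1$, replace them by one bucket of level $j$. It holds the coreset of their union given by Lemma 6.1, with error $\varepsilon_j=\varepsilon/(8j^2)$. To output $u_n$, apply Lemma 6.1 to the union of all buckets, with error $\varepsilon/4$.

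Total weights are preserved. Costs are non-negative, so unions preserve relative error. Since $\varepsilon/4+\sum_j\varepsilon_j<\varepsilon/2$, each cost changes by a factor between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$. This proves (i), and the last compression gives (ii).

There are $O(\log n)$ buckets, of levels at most $\log n$. Each has size $O(N(\varepsilon/(8\log^2n)))=O(N(\varepsilon)\log^4n)$. This proves (iii). An update makes $O(\log n)$ calls to Lemma 6.1 on $O(b)$ points each, which proves (iv). ∎

### 6.3 Inputs without a grid

The grid was used only to count the cells. Any bound on the total sensitivity can take its place.

**Theorem 6.3.** Let $(P,w)$ be a multiset of $n\ge2$ points in $\mathbb R^d$, let $\mathcal F\subseteq\mathcal F_k$, and let $\varepsilon\in(0,1/2]$. Suppose that $s:P\to[0,1]$ satisfies $f(p)\le s(p)w[f]$ for all $p\in P$ and $f\in\mathcal F$. Put $t=1+w[s]$. Then there is an $\varepsilon$-coreset for $\mathcal F$ of size
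$$O\Big(\log n\cdot\big((t/\varepsilon)^2\log(t/\varepsilon)\big)^{d/(d+1)}\Big).$$

*Proof.* Let $S\subseteq P$ be non-empty, let $f\in\mathcal F$, and put $F=\max_Sf$. We first show that the ranges of Lemma 3.2 satisfy
$$\sum_r\frac{\Pr[R_r\cap S\ne\emptyset]}r=O(F).\tag{4}$$
Write $g_i=\psi_i\circ q_i$.

Suppose $F\le1/(2k)$. We have $\omega_i(1-e^{-g_i(p)})\le1-e^{-f(p)}\le F$ for all $i$ and all $p\in S$. For $R_r$ to meet $S$, each draw must satisfy $E_j<\max_Sg_{I_j}$. So the probability in (4) is at most $(kF)^r$, and the sum is at most $2kF$.

Suppose $F>1/(2k)$. The sets $S_i=\{p\in S:\omega_ie^{-g_i(p)}\ge e^{-F}/k\}$ cover $S$. A single draw excludes all of $S_i$ with probability at least $e^{-F}/k$. So the probability in (4) is at most $k(1-e^{-F}/k)^r$, and the sum is at most $k(F+\ln k)=O(F)$. This proves (4).

Partition $P$ into $O(\log n)$ classes, in each of which $\max(s(p),1/n)$ varies by at most a factor of 2. Apply Corollary 5.4 to each class $S$ separately, with $\mathcal S=\{S\}$. By Lemma 3.2 and (4), the total error is at most
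$$O(\eta)\sum_Sw(S)\max_Sf\le O(\eta t)\,w[f].$$
Take $\eta$ to be a small constant multiple of $\varepsilon/t$. ∎

## 7 Lower Bound

For a single Gaussian, Carathéodory's theorem applied to the first two moments gives an exact coreset of size $O(d^2)$. With two Gaussians, a mixture can already test a thin slab. We analyze slabs by the Fourier method of discrepancy theory [1].

Let $h(t)=\max(0,1-t^2)$.

**Lemma 7.1 (an unbalanced slab).** There is a constant $\kappa=\kappa(d)\in(0,1]$ with the following property. For every $m\ge1$ and $c:[m]^d\to\mathbb R$, some affine function $g$ with $\|\nabla g\|=\pi\sqrt d$ satisfies
$$\Big|\sum_yc(y)h(g(y))\Big|\ge\kappa\Big(\frac1m\sum_yc(y)^2\Big)^{1/2}.$$

*Proof.* Put $\tau=1/(\pi\sqrt d)$. For a unit vector $v$, let
$$D_v(t)=\sum_yc(y)\,h\big((\langle v,y\rangle-t)/\tau\big).$$
Its Fourier transform at $\rho$ is $\tau\hat h(\tau\rho)\hat c(\rho v)$, where $\hat c(z)=\sum_yc(y)e^{-\mathrm i\langle z,y\rangle}$. For $|s|\le1$ we have $\hat h(s)=\int_{-1}^1(1-t^2)\cos(st)\,dt>1/2$.

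The ball of radius $\pi\sqrt d$ contains $[-\pi,\pi]^d$. Plancherel's theorem and polar coordinates therefore give
$$\begin{aligned}\int_{\mathbb S^{d-1}}\int_{\mathbb R}D_v(t)^2\,dt\,dv&\ge\Omega(1)\int_{\mathbb S^{d-1}}\int_0^{\pi\sqrt d}|\hat c(\rho v)|^2\rho^{d-1}\,d\rho\,dv\\&\ge\Omega(1)\int_{[-\pi,\pi]^d}|\hat c(z)|^2\,dz=\Omega(1)\sum_yc(y)^2.\end{aligned}$$
Each $D_v$ is supported in an interval of length $O(m)$. Hence $D_v(t)^2=\Omega(\sum_yc(y)^2/m)$ for some $v$ and $t$. ∎

We use many copies of $[m]^d$, placed on a nested, higher-dimensional form of Har-Peled's exponential configuration [8]. Then $k-1$ components select one copy, and the last component tests a slab inside it.

**Theorem 7.2.** Let $k\ge2$ and $\alpha=k-1-\lceil(k-1)/d\rceil$. There are constants $\varepsilon_0,C_1>0$ such that, for $\varepsilon\le\varepsilon_0$ and $M\ge\varepsilon^{-C_1}$, some unweighted set $P\subseteq G_M$ of size
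$$|P|=\Omega\bigg(\Big(\frac{\log M}{\log(\varepsilon^{-1}\log M)}\Big)^{\alpha}\varepsilon^{-2d/(d+1)}\bigg)$$
has the following properties. Let the cost be $L$, or $\phi_\xi$ with $\xi\in[0,1]$, and let the queries be the $k$-GMMs with all eigenvalues at least 1.

(i) Every $\varepsilon$-coreset of $P$ has more than $|P|/2$ points.

(ii) Every encoding of the subsets of $P$ from which all query costs can be recovered within a factor of $1\pm\varepsilon$ uses $\Omega(|P|)$ bits in the worst case.

*Proof.* **Parameters.** Put $\varepsilon_0=\kappa/28$, $J=\lceil(k-1)/d\rceil$, and
$$m=\big\lfloor(\varepsilon_0/\varepsilon)^{2/(d+1)}\big\rfloor,\qquad B=\big\lceil(\varepsilon^{-1}\log M)^{C_2}\big\rceil,\qquad H=\Big\lfloor\frac{\log M}{4J\log B}\Big\rfloor.$$
The constant $C_2$ is large enough that $\delta=(k+m)/B<1$ and that (6) below holds. The constant $C_1$ is then large enough that $H\ge1$.

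**The input.** Write each $i\in[k-1]$ as $i=(\beta_i-1)d+\gamma_i$, with *block* $\beta_i\in[J]$ and *coordinate* $\gamma_i\in[d]$. By the pigeonhole principle, there is a set $A\subseteq[H]^{k-1}$ of at least $H^{k-1}/(dH)^J=\Omega(H^\alpha)$ labels that agree on their sums in every block.

For $a\in A$, put $\ell_i(a)=(J-\beta_i)H+a_i$ and $z_a=\sum_iB^{\ell_i(a)}e_{\gamma_i}$, where $e_1,\dots,e_d$ is the standard basis. *Cluster $a$* is the set $z_a+[m]^d$. Let $P$ be the union of the clusters, scaled by $B$. Its coordinates are positive integers of size at most $B^{JH+2}\le M$.

**Selecting a cluster.** Fix $a\in A$. For $i\in[k-1]$, define
$$g_i(x)=B^{-\ell_i(a)}\Big(x_{\gamma_i}-\sum_{i'<i,\ \gamma_{i'}=\gamma_i}B^{\ell_{i'}(a)}\Big).$$
Exponents from later blocks are at most $\ell_i(a)-1$. So every $g_i$ takes values in $[1,1+\delta]$ on cluster $a$.

For a label $a'\ne a$, consider the first block in which the two labels differ. Their sums there agree, so $a_i'<a_i$ for some $i$ in that block. This $g_i$ takes values in $[0,\delta]$ on cluster $a'$. In particular, the clusters are disjoint, and $|P|=|A|m^d$ is as claimed.

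Let $g$ be any affine function with $\|\nabla g\|=\pi\sqrt d$, and put $g_k(x)=g(x-z_a)$. Define $\Gamma(z_a+y)=1-h(g(y))$ on cluster $a$, and $\Gamma=0$ on the other clusters. On every cluster,
$$\Big|\min_{i\in[k]}g_i(x)^2-\Gamma(x)\Big|\le3\delta.\tag{5}$$

**The query.** Give component $i$ weight $1/k$. Its mean is the point of the hyperplane $\{p:g_i(p/B)=0\}$ nearest to the origin. Its variance is $\pi^2d/\|\nabla g_i\|^2$ in the normal direction and $M^2$ in the orthogonal directions. All eigenvalues lie in $[1,\pi^2dM^2]$.

Put $\Lambda=B^2/(2\pi^2d)$. For $p\in P$,
$$\tfrac12(p-\mu_i)^T\Sigma_i^{-1}(p-\mu_i)=\Lambda g_i(p/B)^2+O(1).$$
Hence the cost $f$, whether $L$ or $\phi_\xi$, equals $\Lambda\min_ig_i(p/B)^2$ up to an additive $O(\log M)$. We have $m\le1/\varepsilon$ and $|P|\le(\log M)^k/\varepsilon^2$. So for large $C_2$, (5) gives
$$\big|f(p)/\Lambda-\Gamma(p/B)\big|\le3\delta+O(B^{-2}\log M)\le\varepsilon/|P|.\tag{6}$$

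**Detecting a difference.** Let $c:P\to\mathbb R$ satisfy $\sum|c|\le2|P|$ and $\sum c^2\ge|P|/4$. Select a cluster on which $\sum c^2\ge m^d/4$. Consider two choices of $g$: the one from Lemma 7.1, and a translate for which $h(g(y))=0$ on $[m]^d$.

The two values of $\sum_pc(p)\Gamma(p/B)$ differ by at least $\frac\kappa2m^{(d-1)/2}$. So one of them has absolute value at least $\frac\kappa4m^{(d-1)/2}\ge7\varepsilon m^d$. For the corresponding query, (6) gives $\sum_pf(p)\le2\Lambda m^d$ and
$$\Big|\sum_pc(p)f(p)\Big|\ge5\varepsilon\Lambda m^d>2\varepsilon\sum_pf(p).\tag{7}$$

For (i), suppose a coreset $u$ has at most $|P|/2$ points. Then $c=u-1$ satisfies the assumptions of (7), a contradiction.

For (ii), the Gilbert–Varshamov bound gives $2^{\Omega(|P|)}$ subsets of $P$, any two of which differ in at least $|P|/4$ points. Apply (7) to the difference of two of their indicators. It shows that no two of these subsets can share an encoding. ∎

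Taking $M=\lceil\varepsilon^{-C_1}\rceil$ shows that no bound of the form $(\log M\cdot\log n)^{O(1)}\varepsilon^{-\beta}$ holds with $\beta<2d/(d+1)$.

## 8 Eigenvalues below $1/(2\pi)$

The question of [7] on $\xi<0$ asks whether the eigenvalue bound can be lowered below $1/(2\pi)$. The answer depends on whether points may repeat.

**Theorem 8.1.** Fix $\sigma>0$ with $\sigma^2<1/(2\pi)$. Let $\mathcal L$ be the family of costs $L_\theta$ of the $k$-GMMs whose eigenvalues are all at least $\sigma^2$.

(i) Every unweighted set of distinct points in $G_M$ has an $\varepsilon$-coreset for $\mathcal L$ of size $O(N(\varepsilon)+\sigma^{-2d})$.

(ii) If $k\ge2$, some multiset in $G_M$ has no $\varepsilon$-coreset for $\mathcal L$ other than itself, for any $\varepsilon$. It has $M+1$ distinct points and $O_\sigma(M^3)$ points in total.

*Proof of (i).* Let $K=(1+(2\pi\sigma^2)^{-1/2})^d$. A unimodal density on the line sums to at most one plus its maximum over any translate of $\mathbb Z$. Each component is the convolution of $\mathcal N(0,\sigma^2I)$ with a probability measure. Therefore $\sum_{p\in\mathbb Z^d}e^{-L_\theta(p)}\le K$.

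For $n$ distinct points, Jensen's inequality now gives $w[L_\theta]\ge n\ln(n/K)$. If $n<K^2$, keep all the points. Otherwise, (1) and $Z(\theta)\le K$ give
$$w[\phi_{0,\theta}]\le w[L_\theta]+n\ln K\le2w[L_\theta].$$
Since total weight is preserved, the errors for $L_\theta$ and $\phi_{0,\theta}$ are equal. So an $(\varepsilon/2)$-coreset from Lemma 6.1 suffices.

*Proof of (ii).* Let $a=-\frac d2\ln(2\pi\sigma^2)>0$. Take the points $je_1$ for $j=0,\dots,M$. Give the origin weight $\lceil M^3/(a\sigma^2)\rceil$, and every other point weight 1.

For $\mu\in\mathbb R$ and $\gamma\ge0$, put $\rho=\gamma e^{(2\mu+1)/(2\sigma^2)}$. Mix $\mathcal N(\mu e_1,\sigma^2I)$ and $\mathcal N((\mu+1)e_1,\sigma^2I)$ in the ratio $1:\rho$. The cost at $je_1$ is
$$f_{\mu,\gamma}(j)=-a+\ln(1+\rho)+\frac{(j-\mu)^2}{2\sigma^2}-\ln\big(1+\gamma e^{j/\sigma^2}\big).$$

Let $u$ be a coreset and $c=u-w$. Then $\sum_jc_j=0$, and $c[f]=0$ whenever $f\in\mathcal L$ and $w[f]=0$.

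The function $\mu\mapsto w[f_{\mu,0}]$ is a strictly convex quadratic polynomial that is negative at 0, so it has two roots. The function $\mu\mapsto c[f_{\mu,0}]$ is affine and vanishes at both roots, so it vanishes identically. Consequently, for every $\mu$,
$$c[f_{\mu,\gamma}]=-\sum_jc_j\ln\big(1+\gamma e^{j/\sigma^2}\big).$$

For every sufficiently small $\gamma>0$, the continuous function $\mu\mapsto w[f_{\mu,\gamma}]$ still takes both signs, and so has a root. Hence the last sum is zero for all small $\gamma$. Its Taylor coefficients give $\sum_jc_je^{jr/\sigma^2}=0$ for every integer $r\ge1$. This Vandermonde system forces $c=0$. ∎

Streams may repeat points, so the constant $1/(2\pi)$ in Theorem 6.2 is best possible.

## 9 Conclusion and Open Problems

For fixed $d$ and $k\ge2$ and a sufficiently large grid, the optimal coreset size for Gaussian mixtures of any shape is $\varepsilon^{-2d/(d+1)}$, up to factors polylogarithmic in $M$. This size is attained deterministically and in one pass.

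**Limitations.** The gain over $\varepsilon^{-2}$ is largest in low dimension. The construction lists all traces of ranges on the stored points, so its polynomial running time has high degree. We have not implemented it.

**Open problems.** Our bounds place the exponent of $\log M$ that multiplies $\varepsilon^{-2d/(d+1)}$ between $k-1-\lceil(k-1)/d\rceil$ and $dk$. What is its exact value? Can the reduction step of Lemma 5.3 be carried out in near-linear time?

## Bibliography

[1] J. Beck and W. W. L. Chen. *Irregularities of Distribution.* Cambridge University Press, 1987.

[2] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.

[3] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.

[4] K. Chen. On coresets for k-median and k-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.*, 2009.

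[5] M. Edwards and K. Varadarajan. No coreset, no cry: II. *FSTTCS*, 2005.

[6] D. Feldman, M. Faulkner and A. Krause. Scalable training of mixture models via coresets. *NIPS*, 2011.

[7] D. Feldman, Z. Kfir and X. Wu. Coresets for Gaussian mixture models of any shape. arXiv:1906.04895, 2019.

[8] S. Har-Peled. No coreset, no cry. *FSTTCS*, 2004.

[9] S. Har-Peled and S. Mazumdar. On coresets for k-means and k-median clustering. *STOC*, 2004.

[10] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[11] L. Huang, R. Huang, Z. Huang and X. Wu. On coresets for clustering in small dimensional Euclidean spaces. arXiv:2302.13737, 2023.

[12] S. Joshi, R. V. Kommaraju, J. M. Phillips and S. Venkatasubramanian. Comparing distributions and shapes using the kernel distance. *SoCG*, 2011.

[13] A. Levy, H. Ramadas and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. *IPCO*, 2017. arXiv:1611.08752.

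[14] Y. Li, H. Lin and D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *SODA*, 2023.

[15] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *FOCS*, 2012.

[16] M. Lucic, M. Faulkner, A. Krause and D. Feldman. Training Gaussian mixture models at scale via coresets. *JMLR*, 2018.

[17] J. Matoušek. *Geometric Discrepancy.* Springer, 1999.

[18] J. Matoušek. *Lectures on Discrete Geometry.* Springer, 2002.

[19] J. Matoušek, E. Welzl and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 1993.

[20] M. Tukan, X. Wu, S. Zhou, V. Braverman and D. Feldman. New coresets for projective clustering and applications. *AISTATS*, 2022. arXiv:2203.04370.

[21] K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. *SODA*, 2012.
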